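\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sm}{\mathrm{softmax}}
\newcommand{\esm}{\mathrm{esm}}

\title{Minimax Estimation Bias in Continuous Control\\ with Single, Double and Multiple Critics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning algorithms for continuous control estimate $\max_a Q(s,a)$ from a few inexact critics, and the standard rules overestimate or underestimate it. We determine how small both errors can be made at once. Suppose that $Q(s,\cdot)$ has $\alpha\ge4$ bounded derivatives and a nondegenerate interior maximum, and that $m$ independent critics have mean-zero errors of size at most $\sigma$, with arbitrary dependence across actions. Up to constants, the least worst-case bias is $\sigma^{2-2/\alpha}\log(1/\sigma)$ for a single critic and $\sigma^{1+(1-2/\alpha)\min(m,\alpha)}$ for $m\ge2$ critics. The optimal rules are explicit, and no algorithm can improve on them by pooling information across states. We also show that every non-expansive rule has worst-case bias of order at least $\sigma$, even on quadratic Q-functions. The Boltzmann softmax operator escapes this barrier: for $\alpha=4$ its bias is a known constant plus $O(\sigma^{4/3})$, which is optimal among single-critic rules that see only the distribution of action values. Finally, these rates determine the limiting policy loss of value iteration with noisy critics.
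\end{abstract}

\section{Introduction}
A Bellman update needs the value of the best action, but it only has access to critics that approximate the Q-function. Thrun and Schwartz \cite{thrun} observed that maximizing a critic turns mean-zero errors into a systematic overestimate. Averaging over updates removes the random part of the error, whereas the bias remains and accumulates over the horizon.

The usual remedies use several critics. Double Q-learning \cite{hasselt10} selects the action with one critic and evaluates it with another, and TD3 \cite{fujimoto} takes the smaller of two critics. Both can underestimate. Pan, Cai and Huang \cite{pan} bring the Boltzmann softmax operator to continuous control, with one critic (SD2) and with two (SD3). They prove comparisons: under a local optimality assumption the SD2 target is at most that of DDPG \cite{lillicrap}, and the SD3 target is on average at least that of TD3. They leave open how large the improvement is, how to set the inverse temperature $\beta$, and how to treat single and double estimators in one framework.

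The softmax operator is also a puzzling choice. The classical convergence theory requires a non-expansion \cite{littman}, softmax is not one, and non-expansive replacements such as mellowmax are available \cite{asadi}. Nevertheless, softmax gives better value estimates than log-sum-exp in the experiments of \cite{pan}.

In this paper, we find the least bias that any rule can guarantee in continuous action space. We follow \cite{thrun} in taking the error of a critic to be bounded by $\sigma$ with mean zero. Its law is unknown, and it may be arbitrarily rough and correlated as a function of the action. The underlying Q-function is smooth and has a nondegenerate maximum. Our main result gives matching upper and lower bounds for every number of critics. Each additional critic raises the exponent of $\sigma$ by $1-2/\alpha$, until the number of critics reaches the smoothness $\alpha$.

We then place the familiar operators on this scale (Table \ref{tab}). No non-expansion removes the first-order bias, for any fixed number of critics. The softmax operator does remove it, so its failure to be a non-expansion is necessary for its accuracy. Last, we show that the worst-case limiting policy loss of value iteration is the square of the bias, up to factors that do not depend on $\sigma$. For $\alpha=4$ this loss is of order $\sigma^2$ for the best non-expansion, $\sigma^{8/3}$ for softmax, and $\sigma^4$ for the optimal double estimator.

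\begin{table}[h]
\centering
\caption{Least worst-case bias in each class of rules. Every entry is tight up to constants.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Class of rules & General $\alpha$ & $\alpha=4$\\
\midrule
Non-expansive or monotone, $m$ critics & $\sigma$ & $\sigma$\\
Symmetric, one critic (attained by softmax rules) & $\sigma^{2\alpha/(\alpha+2)}$ & $\sigma^{4/3}$\\
Arbitrary, one critic & $\sigma^{2-2/\alpha}\log(1/\sigma)$ & $\sigma^{3/2}\log(1/\sigma)$\\
Arbitrary, two critics & $\sigma^{3-4/\alpha}$ & $\sigma^2$\\
Arbitrary, $m\ge\alpha$ critics & $\sigma^{\alpha-1}$ & $\sigma^3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
We consider a discounted Markov decision process (MDP) $(\mathcal S,\A,r,p,\gamma)$ with $\A=[-1,1]^d$ and $0<\gamma<1$. Until Section \ref{sec:vi} we mostly fix a state and omit it. We write $\Phi(f)=\max_a f(a)$, and $a_f$ for the maximizer when it is unique. The symbol $|\cdot|$ denotes the Euclidean or operator norm, and $\|\cdot\|$ the supremum norm.

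Fix an integer $\alpha\ge4$ and constants $0<\mu<1<L$. The class $\Q$ consists of the functions $Q\in C^\alpha(\A)$ with
\begin{equation}\label{eq:class}
\|\nabla^jQ\|\le L\quad(2\le j\le\alpha),\qquad a_Q\in[-\tfrac12,\tfrac12]^d,\qquad Q(a)\le\Phi(Q)-\tfrac\mu2|a-a_Q|^2\quad(a\in\A).
\end{equation}
Such a function need not be concave, and it may have other local maxima.

An \emph{instance} consists of a function $Q\in\Q$ and $m$ critics $Q_i=Q+\xi_i$. The errors $\xi_1,\dots,\xi_m$ are independent random continuous functions with
\[
\E\,\xi_i(a)=0\ \text{ for all }a,\qquad \|\xi_i\|\le\sigma .
\]
Nothing else is assumed about their laws. All our lower bounds use identically distributed critics.

A \emph{backup} is a Borel map $\T:C(\A)^m\to\mathbb R$, which may depend on $\sigma$ and on the parameters of $\Q$. Its bias on an instance and its worst-case bias are
\[
\mathrm{bias}(\T)=\E\,\T(Q_1,\dots,Q_m)-\Phi(Q),\qquad B(\T)=\sup_{\text{instances}}|\mathrm{bias}(\T)|.
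\]
We set $B(\T)=\infty$ if an expectation fails to exist. As in \cite{thrun,hasselt13}, the reference point is the exact Bellman target, whereas \cite{pan} compares with the true value of the actor's action.

The softmax operator is $\sm_\beta(f)=\int_\A fe^{\beta f}\,da\big/\int_\A e^{\beta f}\,da$. The letters $c$ and $C$ denote positive constants that depend only on $d,\alpha,\mu,L,m$, and so do the constants in $O(\cdot)$. All statements are for $\sigma$ below a positive constant of this kind. We use throughout the two scales
\[
h=\sigma^{1/\alpha},\qquad \delta=\sigma/h^2=h^{\alpha-2}=\sigma^{1-2/\alpha}.
\]

\section{Analysis of the Estimation Bias in Continuous Action Space}
Theorem \ref{thm:main} is our main result. The upper bounds are proved in Appendix \ref{app:upper} and the lower bounds in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:main}
Let $\rho_1=\sigma\delta\log(1/\sigma)$, and let $\rho_m=\sigma\delta^{\min(m,\alpha)}$ for $m\ge2$. For every $m\ge1$,
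\[
c\,\rho_m\le\inf_\T B(\T)\le C\rho_m .
\]
The upper bound is attained by an explicit backup that satisfies $|\T-\Phi(Q)|\le C\omega_m$ almost surely on every instance. Here $\omega_1=\sigma\log(1/\sigma)$, $\omega_m=\sigma$ for $2\le m\le\alpha/2$, and $\omega_m=\sigma\delta^{1-m}$ for $m>\alpha/2$.
\end{theorem}

In particular, the optimal double estimator fluctuates by $O(\sigma)$, as the plain maximum does. Its smaller bias does not cost a higher order of worst-case variance.

{\bf Remark.} Some condition like the last one in Eq. \eqref{eq:class} is necessary. If $Q$ may have two maximizers, every backup has worst-case bias at least $c\sigma$ (Appendix \ref{app:priors}).

The next result shows that $\rho_m$ limits the estimation error of all algorithms, including those that try to learn the error laws from many states. The quantity to be estimated is the continuation value of a transition that is uniform over $N$ states. The proof is in Appendix \ref{app:cor}.

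\begin{corollary}\label{cor}
Let each of $N$ states carry an arbitrary instance, with errors independent across states. Every estimator of $\frac1N\sum_s\max_aQ(s,a)$ based on all $Nm$ critics has worst-case expected absolute error at least $c\rho_m$, for every $N$. The average of the backups in Theorem \ref{thm:main} has expected absolute error at most $C(\rho_m+\omega_m/\sqrt N)$.
\end{corollary}

\section{Backups with Single and Double Estimators}
We first show why the standard backups are far from optimal. We then analyze the softmax operator, and finally describe the optimal backups for one and two critics.

\subsection{Non-Expansions Cannot Remove the First-Order Bias}
A backup is a \emph{non-expansion} if $|\T(f_1,\dots,f_m)-\T(g_1,\dots,g_m)|\le\max_i\|f_i-g_i\|$. It is \emph{monotone} if it is nondecreasing in each critic. The maximum, log-sum-exp \cite{haarnoja}, mellowmax \cite{asadi}, and the maximum of an average \cite{anschel} or of a minimum \cite{lan} of critics have both properties. The proof of Theorem \ref{thm:barrier} is in Appendix \ref{app:barrier}.

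\begin{theorem}\label{thm:barrier}
If $\T$ is a non-expansion or is monotone, then $B(\T)\ge c\sigma$. This remains true when the supremum is restricted to instances in which $Q$ is a quadratic polynomial.
\end{theorem}

The bound is tight, since $\Phi(Q_1)$ has bias between $0$ and $\sigma$. Tuning a temperature or subtracting a constant does not help, because the result is again a non-expansion.

Clipped double estimators fail for a simpler reason. The targets of TD3 and SD3 satisfy $\T(Q+x_1,Q+x_2)=\T(Q,Q)+\min(x_1,x_2)$ for constants $x_1,x_2$. Independent constant errors $\pm\sigma$ therefore lower the mean target by $\sigma/2$ relative to exact critics. Hence $B(\T)\ge\sigma/4$ for every $\beta$.

\subsection{The Softmax Operator Removes the First-Order Bias}
Let $w_1,\dots,w_{\lceil\alpha/2\rceil}$ solve the Vandermonde system $\sum_jw_j=1$ and $\sum_jw_jj^{-i}=0$ for integers $1\le i<\alpha/2$. Define the extrapolated softmax by
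\[
\esm_\beta(f)=\sum_{j=1}^{\lceil\alpha/2\rceil}w_j\,\sm_{j\beta}(f).
\]
For $\alpha=4$, everything below also holds with $\sm_\beta(f)+d/(2\beta)$ in place of $\esm_\beta(f)$. The added constant is the same at all states, so it does not affect greedy policies. Theorems \ref{thm:soft} and \ref{thm:sym} are proved in Appendix \ref{app:soft}.

\begin{theorem}\label{thm:soft}
(a) With $\beta=\sigma^{-4/(\alpha+2)}$, the single estimator $\T=\esm_\beta(Q_1)$ has $B(\T)\le C\sigma^{2\alpha/(\alpha+2)}$.

(b) With $\beta=\sigma^{-6/(\alpha+4)}$, the double estimator
\[
\T=2\,\esm_\beta\Big(\frac{Q_1+Q_2}2\Big)-\frac{\esm_\beta(Q_1)+\esm_\beta(Q_2)}2
\]
has $B(\T)\le C\sigma^{3\alpha/(\alpha+4)}$. In both cases $|\T-\Phi(Q)|\le C\sigma$ on every instance.
\end{theorem}

The mechanism is visible at $Q(a)=-|a|^2/2$ on $\mathbb R^d$. In the variable $z=\sqrt\beta\,a$, the derivative of log-sum-exp averages a perturbation against the standard Gaussian density. The derivative of softmax uses this density multiplied by $1+d/2-|z|^2/2$, a kernel whose second moments vanish \cite{wand}. The negative tail of this kernel both cancels the curvature of the perturbation and makes softmax expansive.

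Call a single-critic backup \emph{symmetric} if $\T(f)$ depends only on the distribution of $f(a)$ for $a$ uniform on $\A$. Such a backup uses action values but not the positions of actions. Examples are the maximum, quantiles, log-sum-exp and $\esm_\beta$. Softmax is optimal in this class.

\begin{theorem}\label{thm:sym}
Every symmetric single-critic backup has $B(\T)\ge c\,\sigma^{2\alpha/(\alpha+2)}$.
\end{theorem}

\subsection{Multiscale Backups Attain the Optimal Bias}\label{sec:multi}
Fix a smooth kernel $K$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\alpha$. For $b\le1/4$, let $K_bf$ be the convolution of $f$ with $b^{-d}K(\cdot/b)$. Smoothed functions are defined on $\A'=[-\frac34,\frac34]^d$ and are always maximized over $\A'$. For $m\le\alpha$, put
\[
b_k=2^{-k}h,\qquad H_k=2^kh,\qquad \Delta_k=K_{b_k}-K_{b_{k-1}},\qquad \Gamma_k=K_{b_k}+K_{b_{k-1}}-2K_h .
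\]
Let $J$ be the least integer with $b_J\le h\delta^{m/\alpha}$, and let $\ell=b_J$. Write $S_i=K_hQ_i$ and $\hat a=a_{S_1}$.

{\bf Single estimator.} The optimal backup is
\begin{equation}\label{eq:single}
\T=\Phi(S_1)+\sum_{k=1}^J(\Delta_kQ_1)(\hat a_k),\qquad \hat a_k=\arg\max K_{H_k}Q_1 .
\end{equation}
Finer details of the critic are evaluated at actions selected from coarser versions of it. The same error affects selection and evaluation, but its effect on the bias is only $O(\sigma^2/(b_kH_k))=O(\sigma\delta)$ at each scale.

{\bf Double estimator.} With $G=(-\nabla^2S_1(\hat a))^{-1}$, the optimal backup is
\begin{equation}\label{eq:double}
\T=(K_\ell Q_2)(\hat a)+\frac{S_1(\hat a)-S_2(\hat a)}2+\frac12\sum_{k=1}^J\nabla\Delta_kQ_2(\hat a)^{\top}G\,\nabla\Gamma_kQ_1(\hat a).
\end{equation}
The first term is a smoothed Double Q-learning target. The second restores the value lost through noise in $\hat a$, and the third restores the value lost through smoothing. Eq. \eqref{eq:general} gives the backup for general $m$.

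If a smoothed critic in these formulas has no unique, interior and nondegenerate maximizer, the backup returns $\Phi(Q_1)$. This does not happen on any instance.

\section{Consequences for Value Iteration}\label{sec:vi}
Let $\mathcal S$ be finite, let $r$ be continuous, and put $Q_V(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)V(s')$. We call the MDP \emph{regular} with constants $R_0,L_p$ if
\[
Q_V(s,\cdot)\in\Q\ \text{ for all $s$ whenever }\|V-V^*\|\le R_0,\qquad \sum_{s'}|p(s'|s,a)-p(s'|s,a')|\le L_p|a-a'|.
\]
Thus Eq. \eqref{eq:class} is only required near the optimal value function. From an arbitrary $V_0$, consider
\[
V_{t+1}(s)=(1-\tau_t)V_t(s)+\tau_t\,\T\big(Q_{V_t}(s,\cdot)+\xi_{t,s,1},\dots,Q_{V_t}(s,\cdot)+\xi_{t,s,m}\big).
\]
The deterministic steps $\tau_t\in(0,1]$ satisfy $\sum_t\tau_t=\infty$ and $\sum_t\tau_t^2<\infty$. Given the past, the $m$ errors at each state are independent, have mean zero and are bounded by $\sigma$. Let $\pi_t$ be greedy for $Q_{V_t}$.

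We assume that $|\T(f_1,\dots,f_m)-\Phi(f_1)|\le\omega$ for all inputs. For our backups this is enforced by clipping, with $\omega=C\omega_m$ in Theorem \ref{thm:main} and $\omega=C\sigma$ in Theorem \ref{thm:soft}. The clipping is inactive on every instance. The proof of Theorem \ref{thm:vi} is in Appendix \ref{app:vi}.

\begin{theorem}\label{thm:vi}
(a) In a regular MDP with $\omega+\sigma<(1-\gamma)R_0$, almost surely
\[
\limsup_{t\to\infty}\|V_t-V^*\|\le\frac{B(\T)}{1-\gamma},\qquad
\limsup_{t\to\infty}\|V^*-V^{\pi_t}\|\le\frac{2L_p^2\,B(\T)^2}{\mu(1-\gamma)^3}.
\]

(b) Suppose that $\T$ commutes with adding a common constant to all critics. If two instances have biases $e_1$ and $e_2$, there is a regular three-state MDP with $R_0=1/2$ and $L_p=1$, and a choice of error laws, for which almost surely
\[
\lim_{t\to\infty}\|V^*-V^{\pi_t}\|=\frac12\min\Big\{1,\frac{\gamma^2(e_1-e_2)^2}{4(1-\gamma)^2}\Big\}.
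\]

(c) In the setting of (a), let $\T$ be the clipped backup of Theorem \ref{thm:soft}(a), and let the conditional error law at each state be fixed. If $\gamma(1+CL_p\beta^{-1/2})<1$, then $V_t$ converges almost surely to a deterministic limit that does not depend on $V_0$.
\end{theorem}

Each class in Table \ref{tab} is closed under adding constants. So for every backup in a class, $e_1-e_2$ can be made as large as the lower bound for that class. For single and double estimators, and for non-expansions, parts (a) and (b) therefore show that the least worst-case policy loss among backups as in (b) is the square of the entry in Table \ref{tab}, up to factors independent of $\sigma$. Part (c) shows that, for every discount factor, softmax achieves its gain without losing convergence once $\sigma$ is small.

\section{Related Work}
The estimation bias has mostly been analyzed for finitely many actions. No generally unbiased estimator of the largest mean exists \cite{blumenthal}, and van Hasselt \cite{hasselt13} studies the biases of the maximum and of cross-validation. Lan et al. \cite{lan} compute the bias of a minimum of critics under independent uniform errors. Song et al. \cite{song} bound the reduction of overestimation due to softmax. Whitehouse et al. \cite{whitehouse} show that softmax is better suited than log-sum-exp to inference on optimal values with finitely many actions. Their reason is its behavior at ties and near-ties, whereas ours is curvature. In continuous control, the closest results are the comparisons in \cite{fujimoto,pan}. We know of no earlier minimax rate for the bias in our setting.

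Bias corrections for optimal values also appear in data-driven optimization \cite{gupta,iyengar}. More generally, a smooth functional can be debiased by Taylor expansion around a pilot estimate; see Robins et al. \cite{robins} and Koltchinskii and Li \cite{koltchinskii}. We use this idea, and the pairing of fine and coarse scales in Eq. \eqref{eq:single} resembles the hyperbolic truncation in \cite{robins}. The bounds of \cite{koltchinskii} do not give Theorem \ref{thm:main}, because $\Phi$ is only Lipschitz in the norm that controls the errors. Moreover, reserving a critic for the pilot would lose a factor $\delta$, so our backups must reuse it.

Several other tools are classical. Lower bounds from priors with matching moments follow \cite{lepski,cai}. The term $d/(2\beta)$ is the equipartition law, which is used in statistics in \cite{watanabe}. The operator $\esm_\beta$ is a Richardson extrapolation, and Theorem \ref{thm:soft}(b) uses the jackknife \cite{quenouille}. Theorem \ref{thm:barrier} is an analogue of Godunov's theorem that monotone linear difference schemes are only first-order accurate \cite{godunov}.

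\section{Conclusion}
We have determined, up to constants, the least worst-case bias of a backup in continuous action space for every number of critics. Non-expansions cannot improve on the order of the plain maximum. Softmax does improve on it and is optimal among symmetric single-critic backups, while multiscale backups are optimal among all backups.

The results concern an idealized model. The critics are independent and centered, $\sigma$ and $\alpha$ are known, integrals are exact, and we do not track the dependence of the constants on $d$. We make no empirical claim about deep actor-critic methods. It remains open to treat correlated critics and maximizers on the boundary of the action set.

\appendix

\section{Proof of the Upper Bounds in Theorem \ref{thm:main}}\label{app:upper}
Fix an instance. All norms in this appendix are over $\A'$.

\subsection{Smoothing and Derivatives of the Maximum}
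Differentiating the kernel, and using Taylor's theorem with the vanishing moments, gives
\begin{equation}\label{eq:kernel}
\begin{gathered}
\|\nabla^jK_b\xi_i\|\le C\sigma b^{-j}\quad(0\le j\le\alpha+1),\\
\|\nabla^j(K_bQ-Q)\|\le Cb^{\alpha-j}\quad(0\le j\le\alpha),\qquad \|\nabla^{\alpha+1}K_bQ\|\le C/b .
\end{gathered}
\end{equation}
By Fubini's theorem, $\nabla^jK_b\xi_i(a)$ has mean zero at each deterministic $a$.

\begin{lemma}\label{lem:stable}
There is a constant $\eta>0$ such that every $P$ with $\|P-Q\|_{C^2}<\eta$ has a unique maximizer $a_P$, which is interior and satisfies $\nabla^2P(a_P)\preceq-\frac\mu2I$. For two such functions, $|a_P-a_{P'}|\le\frac2\mu\|\nabla(P-P')\|$.
\end{lemma}
\begin{proof}
By Eq. \eqref{eq:class}, $\nabla^2Q(a_Q)\preceq-\mu I$. Hence $\nabla^2Q\preceq-\frac{3\mu}4I$ on the ball of radius $r_0=\min\{1/8,\mu/(4L)\}$ about $a_Q$. Take $\eta<\mu r_0^2/4$. Then $P$ is $\frac\mu2$-strongly concave on this ball, and $P<P(a_Q)$ outside its interior. This proves the first claim. For the second, strong concavity gives $\frac\mu2|a_P-a_{P'}|\le|\nabla P(a_{P'})|=|\nabla(P-P')(a_{P'})|$.
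\end{proof}

For smooth $P$ as in Lemma \ref{lem:stable}, the implicit function theorem shows that $\Phi(P+\sum_it_iv_i)$ is smooth near $t=0$ for any smooth $v_i$. We write $D^j\Phi(P)[v_1,\dots,v_j]$ for its mixed derivative at $t=0$, which is symmetric and multilinear.

\begin{lemma}\label{lem:tree}
Let $u>0$ and $n\ge2$. Suppose that $P$ is smooth and as in Lemma \ref{lem:stable}, with $\|\nabla^iP\|\le Cu^{2-i}$ for $3\le i\le n+1$. Suppose that each direction $v$ below satisfies $\|\nabla^iv\|\le C\sigma u^{-i}$ for $0\le i\le n$. Put $\epsilon=\sigma/u^2$.

(i) For $1\le j\le n+1$, we have $|D^j\Phi(P)[v_1,\dots,v_j]|\le C\sigma\epsilon^{j-1}$.

(ii) There is a symmetric bilinear form $\Lambda(P)[v_3,\dots,v_n]$ on $\mathbb R^d$, multilinear in the $v_i$, such that
\[
D^n\Phi(P)[v,\dots,v]=\Lambda(P)[v,\dots,v]\big(\nabla v(a_P),\nabla v(a_P)\big).
\]
Its norm is at most $C\epsilon^{n-2}$. Its derivative with respect to $P$, in a direction as above, has norm at most $C\epsilon^{n-1}$.

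Both $D^j\Phi$ and $\Lambda$ are given by universal formulas in the derivatives of $P$ and the $v_i$ at $a_P$.
\end{lemma}
\begin{proof}
Consider trees with $j$ vertices labeled $1,\dots,j$ and any number of unlabeled vertices of degree at least three. Place the tensor $\nabla^{\deg}v_i(a_P)$ at vertex $i$ and the tensor $\nabla^{\deg}P(a_P)$ at each unlabeled vertex. The value of the tree is obtained by contracting along each edge with $G=(-\nabla^2P(a_P))^{-1}$.

We claim that $D^j\Phi(P)[v_1,\dots,v_j]$ is a sum of such values over a fixed finite list of trees. For $j=1$ it equals $v_1(a_P)$. When $P$ moves in a direction $v$,
\[
\dot a_P=G\nabla v,\qquad \dot G=G\big(\nabla^2v+\nabla^3P[G\nabla v]\big)G .
\]
By the product rule, the derivative of a tree is a sum of trees obtained by one of four operations:
\begin{itemize}
\item attaching a new labeled leaf to a vertex;
\item giving the new label to an unlabeled vertex;
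\item subdividing an edge by the new labeled vertex;
\item subdividing an edge by an unlabeled vertex that carries a new labeled leaf.
\end{itemize}
The claim follows by induction.

Every branch at a vertex contains a leaf, and leaves are labeled. So labeled vertices have degree at most $j-1$, and unlabeled ones have degree at most $j$. A labeled vertex contributes at most $C\epsilon u^{2-\deg}$, an unlabeled vertex at most $Cu^{2-\deg}$, and an edge at most $2/\mu$. In a tree, $\sum(2-\deg)=2$. Each value is therefore at most $C\epsilon^ju^2=C\sigma\epsilon^{j-1}$, which proves (i).

For (ii), each tree with $n\ge2$ labels has at least two leaves. When all directions are equal, we may renumber the labels in each tree so that $1$ and $2$ are leaves. Replace the gradients at these leaves by vectors $x$ and $y$, sum over the trees, and symmetrize in $x,y$. This defines $\Lambda$. Each of the two leaves contributed a factor $\epsilon u$ to the bound above, so the norm of $\Lambda$ is at most $C\epsilon^nu^2/(\epsilon u)^2$. Differentiating with $x,y$ held fixed gives trees with $n+1$ labels in which these two vertices are still leaves. This gives the bound $C\epsilon^{n+1}u^2/(\epsilon u)^2$.
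\end{proof}

\subsection{A Single Critic}
Consider Eq. \eqref{eq:single}. We have $J\le C\log(1/\sigma)$ and $h\le H_k\le2h\delta^{-1/\alpha}=2h^{2/\alpha}$. So Lemma \ref{lem:stable} applies to $K_{H_k}Q_1$ and $K_{H_k}Q$ for $0\le k\le J$. Let $\bar a_k$ be the maximizer of $K_{H_k}Q$, which is deterministic. Since $\sigma\le H_k^\alpha$, Eq. \eqref{eq:kernel} gives
\[
|\hat a_k-\bar a_k|\le C\sigma/H_k,\qquad |\hat a_k-a_Q|\le CH_k^{\alpha-1}.
\]
The Hessian of $S_1$ is bounded, and its gradient vanishes at $\hat a_0$. Hence $\Phi(S_1)=S_1(a_Q)+O(h^{2\alpha-2})$, where $h^{2\alpha-2}=\sigma\delta$. For $k\ge1$, the identity $b_kH_k=h^2$ gives
\begin{align*}
|\Delta_kQ(\hat a_k)-\Delta_kQ(a_Q)|&\le Cb_k^{\alpha-1}H_k^{\alpha-1}=C\sigma\delta,\\
|\Delta_k\xi_1(\hat a_k)-\Delta_k\xi_1(\bar a_k)|&\le C(\sigma/b_k)(\sigma/H_k)=C\sigma\delta .
\end{align*}
Since $\E\,\Delta_k\xi_1(\bar a_k)=0$, summing over $k$ yields
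\[
\E\,\T=K_\ell Q(a_Q)+O(J\sigma\delta)=\Phi(Q)+O(\ell^\alpha+J\sigma\delta).
\]
As $\ell^\alpha\le\sigma\delta$, the bias is $O(\rho_1)$. Finally, $\Phi(S_1)-\Phi(Q)$ and each of the $J$ summands are $O(\sigma)$, so $|\T-\Phi(Q)|\le C\omega_1$. \qed

\subsection{Two or More Critics}
If $m>\alpha$ we use only $\alpha$ critics, so assume $2\le m\le\alpha$. Let $R_i=(K_\ell-K_h)Q_i$. For $0\le l\le m-1$, put $n=m-l$ and
\[
U_l(P)=\sum_{I\subseteq\{1,\dots,n\}}\frac{(n-|I|)!}{n!}\,D^{|I|+l}\Phi(P)\big[(S_i-P)_{i\in I},R_{n+1},\dots,R_m\big].
\]
Let $\Lambda$ be the form that Lemma \ref{lem:tree} associates with $D^m\Phi$, and put
\[
U_m=\sum_{k=1}^J\Lambda(S_1)[R_3,\dots,R_m]\big(\nabla\Delta_kQ_2(\hat a),\nabla\Gamma_kQ_1(\hat a)\big).
\]
The backup is
\begin{equation}\label{eq:general}
\T=\sum_{l=0}^{m-1}\frac{U_l(S_1)}{l!}+\frac{U_m}{m!},
\end{equation}
which reduces to Eq. \eqref{eq:double} for $m=2$.

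{\bf Step 1: expansion of the target.} Let $S=K_hQ$ and $R=(K_\ell-K_h)Q$. We have $\ell\ge h\delta/2=h^{\alpha-1}/2$. By Eq. \eqref{eq:kernel}, the hypotheses of Lemma \ref{lem:tree} for derivatives of $\Phi$ up to order $m+1$ hold with $u=h$ and $\epsilon=\delta$. They hold for every $P$ on the segments $[S,S_1]$ and $[S,S+R]$, and for the directions $R$ and $S_i-S$ and their bounded linear combinations. Also, $\|S+R-Q\|\le C\ell^\alpha\le C\sigma\delta^m$. Taylor's theorem along $[S,S+R]$ gives
\begin{equation}\label{eq:taylor}
\Phi(Q)=\sum_{l=0}^m\frac1{l!}D^l\Phi(S)[R,\dots,R]+O(\sigma\delta^m).
\end{equation}

{\bf Step 2: the terms $l<m$.} Condition on $Q_1,\dots,Q_n$, where $n=m-l\ge1$. By independence and multilinearity, the conditional mean of $U_l(S_1)$ is $\bar U_l(S_1)$, where $\bar U_l$ is obtained from $U_l$ by replacing each $R_i$ with $R$.

Differentiate $\bar U_l(P)$ with respect to $P$ in a direction $v$, keeping the $S_i$ fixed. For a set $I$ of size $j<n$, the term $D^{j+l+1}\Phi(P)[v,(S_i-P)_{i\in I},R,\dots,R]$ appears with coefficient
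\[
\frac{(n-j)!}{n!}-(n-j)\frac{(n-j-1)!}{n!}=0 .
\]
Only the full set remains, so the derivative equals
\[
\frac1{n!}D^{m+1}\Phi(P)[v,S_1-P,\dots,S_n-P,R,\dots,R].
\]
Integrating along $[S,S_1]$ and using Lemma \ref{lem:tree}(i), we get $|\bar U_l(S_1)-\bar U_l(S)|\le C\sigma\delta^m$. In $\bar U_l(S)$, every term with $I\ne\emptyset$ has mean zero, because $S$ is deterministic and the $S_i-S$ are independent and centered. Thus
\begin{equation}\label{eq:low}
\E\,U_l(S_1)=D^l\Phi(S)[R,\dots,R]+O(\sigma\delta^m).
\end{equation}

{\bf Step 3: the last term.} Write $\bar\Lambda(P)=\Lambda(P)[R,\dots,R]$, and define
\[
F_k(P,f)=\bar\Lambda(P)\big(\nabla\Delta_kQ(a_P),\nabla\Gamma_kf(a_P)\big).
\]
Then $\E[U_m\mid Q_1]=\sum_kF_k(S_1,Q)+\sum_kF_k(S_1,\xi_1)$.

With $W_k=(K_{b_k}-K_h)Q$, we have $\Delta_kQ=W_k-W_{k-1}$ and $\Gamma_kQ=W_k+W_{k-1}$. Since $\bar\Lambda$ is symmetric, $W_0=0$ and $W_J=R$, the first sum telescopes to
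\[
\bar\Lambda(S_1)\big(\nabla R(\hat a),\nabla R(\hat a)\big)=D^m\Phi(S_1)[R,\dots,R]=D^m\Phi(S)[R,\dots,R]+O(\sigma\delta^m).
\]

For the second sum, note that $\E\,F_k(S,\xi_1)=0$. Lemmas \ref{lem:stable} and \ref{lem:tree} give
\[
|\hat a-a_S|\le C\delta h,\qquad |\bar\Lambda(S)|\le C\delta^{m-2},\qquad |\bar\Lambda(S_1)-\bar\Lambda(S)|\le C\delta^{m-1}.
\]
Moreover, $\|\nabla^j\Delta_kQ\|\le Cb_k^{\alpha-j}$ and $\|\nabla^j\Gamma_k\xi_1\|\le C\sigma b_k^{-j}$ for $j=1,2$. Therefore
\[
|F_k(S_1,\xi_1)-F_k(S,\xi_1)|\le C\delta^{m-1}\sigma b_k^{\alpha-2}+C\delta^{m-2}\cdot\delta h\cdot\sigma b_k^{\alpha-3}\le C\sigma\delta^{m-1}h\,b_k^{\alpha-3}.
\]
As $\alpha\ge4$, these bounds sum to at most $C\sigma\delta^{m-1}h^{\alpha-2}=C\sigma\delta^m$. Hence $\E\,U_m=D^m\Phi(S)[R,\dots,R]+O(\sigma\delta^m)$. Together with Eqs. \eqref{eq:taylor} and \eqref{eq:low}, this proves $B(\T)\le C\sigma\delta^m$.

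{\bf Step 4: fluctuations.} Apply Lemma \ref{lem:tree} at $P=S_1$ with $u=\ell$, which allows the random directions $R_i$. Now $\epsilon=\sigma/\ell^2\le4\delta^{1-2m/\alpha}$. Every term of $U_l(S_1)$, except for $\Phi(S_1)=\Phi(Q)+O(\sigma)$, is at most $C\sigma\max(1,\epsilon)^{m-1}$ in absolute value. Also,
\[
|U_m|\le C\epsilon^{m-2}\sum_{k=1}^J(\sigma/b_k)^2\le C\sigma\epsilon^{m-1}.
\]
We always have $\epsilon\le4/\delta$, and $\epsilon\le4$ when $2m\le\alpha$. Thus $|\T-\Phi(Q)|\le C\omega_m$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}
Let $q(a)=-|a|^2/2$. We write $a_1$ for the first coordinate of $a$ and $\mathbf e$ for the first unit vector. Fix a smooth radial function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $|x|\le1/2$ and $0$ for $|x|\ge1$.

Put $c_0=\min\{1-\mu,L-1,1/2\}$. If $\|\nabla^jg\|\le c_0$ for $j=1,2$, then $-LI\preceq\nabla^2(q+g)\preceq-\mu I$, and the maximizer of $q+g$ is its unique critical point and has norm at most $1/2$. If the bound holds for all $1\le j\le\alpha$, then $q+g\in\Q$. Below, $c_1$ denotes a sufficiently small positive constant.

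\subsection{Indistinguishable Priors}\label{app:priors}
Two finitely supported priors on instances are \emph{indistinguishable} if they induce the same law of $(Q_1,\dots,Q_m)$. Their \emph{gap} is the absolute difference of their means of $\Phi(Q)$. A backup has the same mean under both priors, so $B(\T)$ is at least half the gap.

Given $f$ and $v$ with $\|v\|\le\sigma$, and $t\in[0,1]$, let each critic independently equal $f+v$ with probability $t$ and $f$ otherwise. Its mean is $f+tv$, and its error is at most $\sigma$. Let $t_j=j/(m+1)$ for $0\le j\le m+1$. Give $t_j$ the weight $2^{-m}\binom{m+1}j$, using even $j$ for one prior and odd $j$ for the other. The probability of each outcome is a polynomial in $t$ of degree at most $m$, so its $(m+1)$-st difference vanishes. Hence the priors are indistinguishable, with gap
\begin{equation}\label{eq:gap}
2^{-m}\Big|\sum_{j=0}^{m+1}(-1)^j\binom{m+1}j\varphi(t_j)\Big|,\qquad \varphi(t)=\Phi(f+tv).
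\end{equation}

To prove the remark after Theorem \ref{thm:main}, let $f_0$ have two maximizers. Let $v_0$ be a fixed smooth function with values in $[0,1]$, equal to $1$ at one maximizer and $0$ at the other. For $v=\sigma v_0$ and $f=f_0-t_mv$, we get $\varphi(t)=\Phi(f_0)+\sigma(t-t_m)_+$. The gap is $2^{-m}\sigma/(m+1)$.

\subsection{Theorem \ref{thm:main} for Two or More Critics}
{\bf The case $2\le m<\alpha$.} For $0<u\le1$ and small $\kappa>0$, take $f=q$ and
\begin{equation}\label{eq:v}
v(a)=\kappa\,\chi(a/u)\,(ua_1+a_1^2/2),\qquad\text{so that}\quad\|\nabla^jv\|\le C\kappa u^{2-j}.
\end{equation}
The function $q+tv$ is strongly concave. It has the critical point $t\kappa u\,\mathbf e/(1-t\kappa)$, near which $\chi(a/u)=1$. Hence
\[
\varphi(t)=\frac{t^2\kappa^2u^2}{2(1-t\kappa)}=\frac{u^2}2\sum_{i\ge2}(t\kappa)^i .
\]
For every $m\ge1$, the $(m+1)$-st derivative of $\varphi$ is at least $u^2\kappa^{m+1}$ on $[0,1]$. By the mean value theorem for finite differences, the gap is at least $cu^2\kappa^{m+1}$.

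Choose $u=h$ and $\kappa=c_1\delta$. Then $\|\nabla^jv\|\le Cc_1h^{\alpha-j}$, so $\|v\|\le\sigma$ and $q+tv\in\Q$. The gap is at least $ch^2\delta^{m+1}=c\sigma\delta^m$.

{\bf The case $m\ge\alpha$.} Put $\lambda=c_1h^{\alpha-1}$ and $u=\lambda/(2m+2)$. Take
\[
v(a)=\lambda a_1\chi(a/h),\qquad f(a)=q(a)+c_1u^\alpha\chi(a/u).
\]
Again $\|v\|\le\sigma$ and $f+tv\in\Q$. For $j\ge1$, the point $t_j\lambda\mathbf e$ has norm in $[2u,h/2)$. It is therefore the critical point of $f+t_jv$, and $\varphi(t_j)=t_j^2\lambda^2/2$. On the other hand, $\varphi(0)=c_1u^\alpha$. The difference in Eq. \eqref{eq:gap} annihilates quadratics, so the gap is
\[
2^{-m}c_1u^\alpha\ge ch^{\alpha(\alpha-1)}=c\sigma\delta^\alpha .
\]
This proves the lower bound for all $m\ge2$. \qed

\subsection{Theorem \ref{thm:main} for a Single Critic}
We obtain a gap of order $\sigma\delta$ from each pair of scales $(b_k,H_k)$, and add these gaps. Let $J'=\lfloor\alpha^{-1}\log_2(1/\delta)\rfloor$ and $\psi_b(a)=a_1\chi(a/b)$. For $x,y\in\mathbb R^{J'}$, define
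\[
f_{x,y}=q+\sum_{k=1}^{J'}(x_k\psi_{b_k}+y_k\psi_{H_k}).
\]

{\bf Step 1: admissible means.} Suppose that
\begin{equation}\label{eq:means}
|x_k|\le c_1b_k^{\alpha-1},\qquad |y_k|\le c_1H_k^{\alpha-1}.
\end{equation}
We have $\|\nabla^j\psi_b\|\le Cb^{1-j}$, so $\|\nabla(f_{x,y}-q)\|\le Cc_1$. For $j\ge2$, $\nabla^j\psi_b$ vanishes outside the annulus $b/2<|a|<b$, and these annuli are disjoint. So the derivatives of $f_{x,y}-q$ of orders $2,\dots,\alpha$ are also at most $Cc_1$, and $f_{x,y}\in\Q$.

Let $z=\sum_k(x_k+y_k)$. On the ball $|a|\le b_{J'}/2$ we have $f_{x,y}=q+za_1$. Since $2^{\alpha J'}\delta\le1$, we have $H_{J'}^{\alpha-1}\le b_{J'}$, and thus $|z|\le Cc_1H_{J'}^{\alpha-1}<b_{J'}/2$. It follows that
\begin{equation}\label{eq:z}
\Phi(f_{x,y})=z^2/2 .
\end{equation}

{\bf Step 2: admissible errors.} Put $\lambda_k=c_1\sigma/b_k$ and $\nu_k=c_1\sigma/H_k$. Suppose that $|X_k-x_k|\le2\lambda_k$ and $|Y_k-y_k|\le\nu_k$. At a point $a\neq0$, only scales $b\ge|a|$ contribute to $f_{X,Y}-f_{x,y}$, and scale $b$ contributes at most $2c_1\sigma|a|/b$. The scales are dyadic, so $\|f_{X,Y}-f_{x,y}\|\le4c_1\sigma\le\sigma$.

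{\bf Step 3: one pair of scales.} Fix $k$ and omit it from $X,Y,x,y,\lambda,\nu$. Let $n=2^{\alpha k}$, so that $\lambda/n=c_1b_k^{\alpha-1}$ and $n\nu=c_1H_k^{\alpha-1}$. The first prior selects a law of $(X,Y)$, with mean $(x,y)$, as follows.
\begin{itemize}
\item For each $j\in\{-n,\dots,n-1\}$, with probability $1/(4n)$, the law is uniform on the two points $(\lambda,(j+1)\nu)$ and $(-\lambda,j\nu)$. Its mean is $(0,(j+\frac12)\nu)$.
\item For each $\zeta\in\{-1,1\}$, with probability $1/4$, we have $Y=\zeta n\nu$, and $X\in\{-\lambda,\lambda\}$ has mean $-\zeta\lambda/(2n)$.
\end{itemize}
Every such law satisfies Eq. \eqref{eq:means} and the conditions of Step 2.

The mixture gives mass $1/(8n)$ to each point $(\pm\lambda,j\nu)$ with $|j|<n$. It gives mass $1/8+1/(16n)$ to each of the four points with $|j|=n$. It is therefore invariant under $X\mapsto-X$. Applying this reflection to every law gives a second prior with the same mixture.

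Under both priors $\E x=\E y=0$, and the priors have the same $\E x^2$ and the same $\E y^2$. However, $\E[xy]$ equals $-\lambda\nu/4$ under the first and $\lambda\nu/4$ under the second.

{\bf Step 4: all pairs.} Select the laws independently over $k$, using the first prior throughout or the second prior throughout. Draw the pairs $(X_k,Y_k)$ independently from the selected laws, and let $Q_1=f_{X,Y}$ and $Q=f_{x,y}$. This gives two indistinguishable priors on instances. The terms of $z^2$ that involve different $k$ have mean zero. By Eq. \eqref{eq:z}, the gap is
\[
\sum_{k=1}^{J'}\frac{\lambda_k\nu_k}2=\frac{c_1^2}2J'\sigma\delta\ge c\,\sigma\delta\log(1/\sigma).
\]
This completes the proof of Theorem \ref{thm:main}. \qed

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}
Take the two priors constructed above, whose gap is at least $c\rho_m$. Draw the $N$ instances independently, all from one prior or all from the other. The joint law of the $Nm$ critics is the same in both cases, while the means of the target differ by the gap. Under one of the two choices, the expected absolute error of any estimator is therefore at least half the gap.

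For the upper bound, the average of the $N$ independent backups has bias at most $C\rho_m$ and variance at most $C\omega_m^2/N$. \qed

\subsection{Proof of Theorem \ref{thm:barrier}}\label{app:barrier}
Let $\varepsilon$ be the worst-case absolute bias over instances with quadratic $Q$. Take $v$ from Eq. \eqref{eq:v} with $u=\sqrt\sigma$ and $\kappa=c_1$. Then $\|v\|\le\sigma$, and the first two derivatives of $v$ are at most $c_0$. The gap in Eq. \eqref{eq:gap} for the family $f_t=q+tv$ is at least $cu^2\kappa^{m+1}\ge c\sigma$. The functions $f_t$ need not belong to $\Q$, but we show that $\T$ has absolute bias at most $\varepsilon$ on them as well.

Fix $t$, let $M=\Phi(f_t)$, and define
\[
f^-(a)=M-\tfrac L2|a-a_{f_t}|^2,\qquad f^+(a)=M-\tfrac\mu2|a-a_{f_t}|^2 .
\]
Then $f^-\le f_t\le f^+$. Both quadratics belong to $\Q$, as do their shifts by constants. Let $\xi_1,\dots,\xi_m$ be the errors in Appendix \ref{app:priors} for the parameter $t$, and put $\bar\T(f)=\E\,\T(f+\xi_1,\dots,f+\xi_m)$.

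If $\T$ is monotone, then $M-\varepsilon\le\bar\T(f^-)\le\bar\T(f_t)\le\bar\T(f^+)\le M+\varepsilon$.

If $\T$ is a non-expansion, let $D=\|f^+-f^-\|$. Both $f^+-D$ and $f^-+D$ are within distance $D$ of $f_t$. Hence
\[
M-\varepsilon\le\bar\T(f^-+D)-D\le\bar\T(f_t)\le\bar\T(f^+-D)+D\le M+\varepsilon .
\]

In either case, the gap of the two indistinguishable priors is at most $2\varepsilon$. Therefore $\varepsilon\ge c\sigma$. \qed

\section{Proofs for the Softmax Operator}\label{app:soft}
\subsection{Proof of Theorem \ref{thm:soft}}
{\bf Step 1: exact critics.} We show that, uniformly over $Q\in\Q$ and $\beta\ge1$,
\begin{equation}\label{eq:laplace}
\Phi(Q)-\sm_\beta(Q)=\sum_{1\le i<\alpha/2}A_i(Q)\beta^{-i}+O(\beta^{-\alpha/2}),\qquad A_1(Q)=\frac d2,\quad|A_i(Q)|\le C .
\end{equation}
For $|\varepsilon|\le1$ and $a_Q+\varepsilon z\in\A$, let
\[
W_\varepsilon(z)=-\int_0^1(1-t)\,\nabla^2Q(a_Q+t\varepsilon z)[z,z]\,dt .
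\]
For $\varepsilon\neq0$ this equals $(\Phi(Q)-Q(a_Q+\varepsilon z))/\varepsilon^2$. Thus $W_\varepsilon(z)\ge\mu|z|^2/2$, and $|\partial_\varepsilon^iW_\varepsilon(z)|\le L|z|^{i+2}$ for $0\le i\le\alpha-2$. For $j=0,1$, put
\[
I_j(\varepsilon)=\int_{\mathbb R^d}\chi(4\varepsilon z)\,W_\varepsilon(z)^je^{-W_\varepsilon(z)}\,dz .
\]
The first $\alpha-2$ derivatives of the integrand in $\varepsilon$ are continuous and bounded by a fixed polynomial in $|z|$ times $e^{-\mu|z|^2/2}$. Also $I_0\ge c$. Hence $I_1/I_0$ is bounded in $C^{\alpha-2}([-1,1])$. It is even, by the substitution $z\mapsto-z$. It equals $d/2$ at $\varepsilon=0$, because $W_0$ is a positive definite quadratic form.

For $\varepsilon=\beta^{-1/2}$, replacing the cutoff by the indicator of $a_Q+\varepsilon z\in\A$ increases each integral by $O(e^{-c\beta})$. Therefore
\[
\Phi(Q)-\sm_\beta(Q)=\varepsilon^2I_1(\varepsilon)/I_0(\varepsilon)+O(e^{-c\beta}).
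\]
Taylor's theorem, in which the odd powers vanish, gives Eq. \eqref{eq:laplace}. By the choice of the weights, $\esm_\beta(Q)=\Phi(Q)+O(\beta^{-\alpha/2})$. For $\alpha=4$ the same holds for $\sm_\beta(Q)+d/(2\beta)$.

{\bf Step 2: perturbation.} Suppose that $\|\xi\|\le\sigma\le1/\beta$, and let $g(t)=\sm_\beta(Q+t\xi)$ for $t\in[0,1]$. Write $\langle\cdot\rangle_t$ and $\mathrm{cum}_t$ for means and joint cumulants under the density proportional to $e^{\beta(Q+t\xi)}$. Differentiating this density in $t$ appends an argument $\beta\xi$ to a cumulant. By induction,
\begin{equation}\label{eq:cum}
g^{(n)}(t)=n\beta^{n-1}\mathrm{cum}_t(\xi,\dots,\xi)+\beta^n\,\mathrm{cum}_t(Q+t\xi,\xi,\dots,\xi),
\end{equation}
with $n$ copies of $\xi$ in each list $\xi,\dots,\xi$.

The density at $t$ is at most $e^2$ times the density at $0$. So Eq. \eqref{eq:laplace} gives $\langle|Q+t\xi-\Phi(Q)|\rangle_t\le C/\beta$. Subtract the constant $\Phi(Q)$ from the first argument of the last cumulant, and expand both cumulants in moments. This yields
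\[
|g^{(n)}(t)|\le C\beta^{n-1}\sigma^n\qquad(n=1,2,3).
\]
Moreover, $g'(0)$ is linear in $\xi$, and $g''(0)$ is a quadratic form in $\xi$. Both are given by integrals against kernels that depend only on $Q$ and $\beta$.

{\bf Step 3: the two estimators.} For both choices of $\beta$ we have $\beta\sigma\to0$, so Step 2 applies at each inverse temperature $j\beta$.

In (a), the linear term has mean zero. The bias is thus $O(\beta^{-\alpha/2}+\beta\sigma^2)=O(\sigma^{2\alpha/(\alpha+2)})$.

In (b), let $\mathcal H$ be the quadratic term. Since $\xi_1$ and $\xi_2$ are independent and centered,
\[
2\,\E\,\mathcal H\Big(\frac{\xi_1+\xi_2}2\Big)=\frac{\E\,\mathcal H(\xi_1)+\E\,\mathcal H(\xi_2)}2 .
\]
The quadratic terms cancel, and the bias is $O(\beta^{-\alpha/2}+\beta^2\sigma^3)=O(\sigma^{3\alpha/(\alpha+4)})$.

In both cases $\beta^{-\alpha/2}\le\sigma$, so the bound on $g'$ gives $|\T-\Phi(Q)|\le C\sigma$. \qed

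\subsection{Proof of Theorem \ref{thm:sym}}
We construct two rearrangements of $q$ whose average has a lower maximum.

For small $|\theta|$, the map $\Psi_\theta(y)=y+\theta\chi(y)\mathbf e$ is a diffeomorphism of $\mathbb R^d$ that is the identity outside the unit ball. It translates each sphere centered at the origin, so it maps the enclosed ball onto a ball of the same radius. Let
\[
g_\theta(x)=\tfrac12\big(|x|^2-|\Psi_\theta^{-1}(x)|^2\big),\qquad f_\theta(a)=q(a)+b^2g_\theta(a/b)=-\tfrac12\big|b\,\Psi_\theta^{-1}(a/b)\big|^2,
\]
where $0<b\le1$. For $0\le u\le b$, the set $\{f_\theta\ge-u^2/2\}$ is a ball of radius $u$ contained in $\A$. For $u\ge b$, it equals $\{q\ge-u^2/2\}$. Thus $f_\theta$ and $q$ have the same distribution of values, and $\T(f_\theta)=\T(q)$.

Let the critic be $f_\theta$ or $f_{-\theta}$ with equal probability, and let $Q$ be its mean. The function $g_\theta(x)$ is smooth in $(\theta,x)$, is supported in $|x|\le1$, and vanishes at $\theta=0$. Taylor expansion in $\theta$ gives
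\[
\|\nabla^j(Q-q)\|\le C\theta^2b^{2-j}\quad(0\le j\le\alpha),\qquad \|f_{\pm\theta}-Q\|\le C|\theta|b^2 .
\]
With $b=\sigma^{2/(\alpha+2)}$ and $\theta=c_1b^{\alpha/2-1}$, these bounds are $Cc_1^2b^{\alpha-j}$ and $Cc_1\sigma$. So we have an instance, and $Q$ is strongly concave.

Near the origin, $g_\theta(x)=\theta x_1-\theta^2/2$, and hence $Q=q-b^2\theta^2/2$. Therefore $\Phi(Q)=-c_1^2b^\alpha/2$. The backup returns $\T(q)$ on this instance, and also on the error-free instance $q$, whose maximum is $0$. It follows that $B(\T)\ge c_1^2b^\alpha/4=c\,\sigma^{2\alpha/(\alpha+2)}$. \qed

\section{Proof of Theorem \ref{thm:vi}}\label{app:vi}
We use a standard stochastic approximation argument.

\begin{lemma}\label{lem:sa}
Let $x_{t+1}=(1-\tau_t)x_t+\tau_t(y_t+M_t)$ in a finite-dimensional space, where the $M_t$ are uniformly bounded martingale differences. Suppose that $\gamma'<1$ and that, almost surely, $\|y_t\|\le\gamma'\|x_t\|+b$ for all large $t$. Then $\limsup_t\|x_t\|\le b/(1-\gamma')$ almost surely.
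\end{lemma}
\begin{proof}
Let $Z_0=0$ and $Z_{t+1}=(1-\tau_t)Z_t+\tau_tM_t$. In each coordinate, the conditional mean of $Z_{t+1}^2$ is at most $(1-\tau_t)Z_t^2+O(\tau_t^2)$. By supermartingale convergence, $Z_t^2$ converges and $\sum_t\tau_tZ_t^2<\infty$, so $Z_t\to0$. For large $t$,
\[
\|x_{t+1}-Z_{t+1}\|\le\big(1-(1-\gamma')\tau_t\big)\|x_t-Z_t\|+\tau_t(\gamma'\|Z_t\|+b).
\]
The claim follows from $\sum_t\tau_t=\infty$.
\end{proof}

{\bf (a)} The backup at $s$ is always within $\omega+\sigma$ of $\Phi(Q_{V_t}(s,\cdot))$, which is within $\gamma\|V_t-V^*\|$ of $V^*(s)$. Apply Lemma \ref{lem:sa} to $x_t=V_t-V^*$ with $M_t=0$ and $b=\omega+\sigma$. It shows that $\|V_t-V^*\|\le R_0$ for all large $t$.

At such times, the critics at each state form an instance given the past. Apply the lemma again, with $M_t$ equal to the backup minus its conditional mean and with $b=B(\T)$. This gives the first bound.

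The function $Q_{V_t}(s,\cdot)-Q^*(s,\cdot)$ is Lipschitz with constant $\lambda=L_p\|V_t-V^*\|$. Let $u$ be the distance from $\pi_t(s)$ to the optimal action. Since $\pi_t$ is greedy,
\[
\tfrac\mu2u^2\le V^*(s)-Q^*(s,\pi_t(s))\le\lambda u .
\]
The middle term is therefore at most $2\lambda^2/\mu$. Summing the discounted losses along a trajectory of $\pi_t$ gives $\|V^*-V^{\pi_t}\|\le2\lambda^2/(\mu(1-\gamma))$, and the second bound follows.

{\bf (b)} Let $f_1$ and $f_2$ be the Q-functions of the two instances. For $i=1,2$, state $s_i$ is absorbing, has reward $f_i-\Phi(f_i)$, and has the error laws of instance $i$. State $s_0$ has reward $q$ and exact critics. It moves to $s_1$ with probability $(1+a_1)/2$ and to $s_2$ otherwise. Then $V^*=0$, and
\[
Q_V(s_0,a)=q(a)+\tfrac\gamma2\big(V(s_1)-V(s_2)\big)a_1+\text{const}.
\]
So the MDP is regular with $R_0=1/2$ and $L_p=1$.

The backup at $s_i$ has conditional mean $\gamma V_t(s_i)+e_i$. By Lemma \ref{lem:sa}, $V_t(s_i)\to e_i/(1-\gamma)$. The greedy policy is optimal at $s_1$ and $s_2$. At $s_0$ it loses $|\pi_t(s_0)|^2/2$, where $\pi_t(s_0)$ is the projection of $\frac\gamma2(V_t(s_1)-V_t(s_2))\mathbf e$ onto $\A$. Taking the limit gives the formula.

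{\bf (c)} For $\|V-V^*\|\le R_0$, let $F(V)$ be the vector of mean backups. Clipping is inactive on this ball, and $F$ maps the ball into itself because $\gamma R_0+\omega+\sigma\le R_0$.

Fix a state and write $Q=Q_V(s,\cdot)$. The derivative of $\sm_\beta$ at $Q+\xi$ in a direction $v$ is $\langle v\rangle+\beta\,\mathrm{Cov}(Q+\xi,v)$, under the density proportional to $e^{\beta(Q+\xi)}$. In the variable $z=\sqrt\beta(a-a_Q)$, this density is at most $Ce^{-\mu|z|^2/2}$. Furthermore,
\[
\beta|Q+\xi-\Phi(Q)|\le1+L|z|^2/2,\qquad |v(a)-v(a_Q)|\le\mathrm{Lip}(v)\,|z|/\sqrt\beta .
\]
Hence the derivative equals $v(a_Q)+O(\mathrm{Lip}(v)\beta^{-1/2})$. The same holds for $\esm_\beta$, since $\sum_jw_j=1$.

A change $W$ in $V$ corresponds to a direction with $\|v\|\le\gamma\|W\|$ and $\mathrm{Lip}(v)\le\gamma L_p\|W\|$. So $F$ is a contraction on the ball, with modulus $\gamma'=\gamma(1+CL_p\beta^{-1/2})<1$. Let $\bar V$ be its fixed point. By the proof of (a), $V_t$ lies in the ball for all large $t$. Lemma \ref{lem:sa} with $x_t=V_t-\bar V$ and $b=0$ now gives $V_t\to\bar V$ almost surely. \qed

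\begin{thebibliography}{99}
\bibitem{anschel} O. Anschel, N. Baram, and N. Shimkin. Averaged-DQN: Variance reduction and stabilization for deep reinforcement learning. In \emph{ICML}, 2017.
\bibitem{asadi} K. Asadi and M. L. Littman. An alternative softmax operator for reinforcement learning. In \emph{ICML}, 2017.
\bibitem{blumenthal} S. Blumenthal and A. Cohen. Estimation of the larger of two normal means. \emph{Journal of the American Statistical Association}, 63, 1968.
\bibitem{cai} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39, 2011.
\bibitem{fujimoto} S. Fujimoto, H. van Hoof, and D. Meger. Addressing function approximation error in actor-critic methods. In \emph{ICML}, 2018.
\bibitem{godunov} S. K. Godunov. A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics. \emph{Matematicheskii Sbornik}, 47, 1959.
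\bibitem{gupta} V. Gupta, M. Huang, and P. Rusmevichientong. Debiasing in-sample policy performance for small-data, large-scale optimization. arXiv:2107.12438.
\bibitem{haarnoja} T. Haarnoja, H. Tang, P. Abbeel, and S. Levine. Reinforcement learning with deep energy-based policies. In \emph{ICML}, 2017.
\bibitem{hasselt10} H. van Hasselt. Double Q-learning. In \emph{NeurIPS}, 2010.
\bibitem{hasselt13} H. van Hasselt. Estimating the maximum expected value: An analysis of (nested) cross validation and the maximum sample average. arXiv:1302.7175.
\bibitem{iyengar} G. Iyengar, H. Lam, and T. Wang. Optimizer's information criterion: Dissecting and correcting bias in data-driven optimization. arXiv:2306.10081.
\bibitem{koltchinskii} V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
\bibitem{lan} Q. Lan, Y. Pan, A. Fyshe, and M. White. Maxmin Q-learning: Controlling the estimation bias of Q-learning. In \emph{ICLR}, 2020.
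\bibitem{lepski} O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113, 1999.
\bibitem{lillicrap} T. P. Lillicrap et al. Continuous control with deep reinforcement learning. In \emph{ICLR}, 2016.
\bibitem{littman} M. L. Littman and C. Szepesv\'ari. A generalized reinforcement-learning model: Convergence and applications. In \emph{ICML}, 1996.
\bibitem{pan} L. Pan, Q. Cai, and L. Huang. Softmax deep double deterministic policy gradients. In \emph{NeurIPS}, 2020. arXiv:2010.09177.
\bibitem{quenouille} M. H. Quenouille. Notes on bias in estimation. \emph{Biometrika}, 43, 1956.
\bibitem{robins} J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, 2008.
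\bibitem{song} Z. Song, R. Parr, and L. Carin. Revisiting the softmax Bellman operator: New benefits and new perspective. In \emph{ICML}, 2019.
\bibitem{thrun} S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. In \emph{Proceedings of the Connectionist Models Summer School}, 1993.
\bibitem{wand} M. P. Wand and W. R. Schucany. Gaussian-based kernels. \emph{Canadian Journal of Statistics}, 18, 1990.
\bibitem{watanabe} S. Watanabe. A widely applicable Bayesian information criterion. \emph{Journal of Machine Learning Research}, 14, 2013.
\bibitem{whitehouse} J. Whitehouse, Q. Chen, M. Austern, and V. Syrgkanis. Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.
\end{thebibliography}

\end{document}
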